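# How Many Knapsacks Can a Facet of the Multiple Knapsack Polytope Involve?

Claude

*Autonomous unpublished manuscript*

The multiple knapsack polytope is the convex hull of all ways to pack some of $n$ weighted items into $m$ knapsacks. Assume that every item fits into every knapsack, and call the number of knapsacks occurring in a facet-defining inequality its *width*. We show that every facet other than the nonnegativity and assignment constraints has width at most $n\ln n$, independently of $m$. This order is attained already for weights 1 and 2 and identical knapsacks of capacity 2. More generally, for a fixed finite set of weights and a fixed set of capacities, the largest width is at most 1, or $\Theta(n)$, or $\Theta(n\log n)$, and we give necessary and sufficient conditions for each case. For weights 1 and 2 and a single integer capacity $C\ge2$, it is $\Theta(n)$ if $C$ is odd and $\Theta(n\log n)$ if $C$ is even. The results carry over to the generalized assignment polytope.

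## 1 Introduction and Notation

An instance $(N,M,f,F)$ of the multiple knapsack problem consists of a set $N$ of $n$ items with weights $f_i>0$ and a set $M$ of $m$ knapsacks with capacities $F_k$. Given profits $c_{ik}$, one looks for a most profitable packing of some of the items. Throughout the paper we assume $f_i\le F_k$ for all $i$ and $k$. The associated polytope

$$MK(N\times M):=\operatorname{conv}\Big\{x\in\{0,1\}^{N\times M}\ \Big|\ \sum_{i\in N}f_ix_{ik}\le F_k\ (k\in M),\ \ \sum_{k\in M}x_{ik}\le1\ (i\in N)\Big\}$$

is then full dimensional. We often write $MK$ for short.

Ferreira, Martin and Weismantel [FMW93] study the *joint* inequalities of $MK$, those that involve more than one knapsack. They also give a procedure that extends certain facets to further knapsacks and can be iterated. Every class of facets they exhibit involves fewer knapsacks than items. Their procedure preserves this property, since each new knapsack brings new items with it. No packing occupies more than $n$ knapsacks, so one may suspect a general law. We therefore ask: *how many knapsacks can a nontrivial facet on $n$ items involve?*

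The answer turns out to be $\Theta(n\log n)$. For a fixed finite set of weights and a fixed set of capacities, it depends on the presence of two finite patterns, which we call *forks* and *gates*.

- Without a fork there are no nontrivial joint facets. This case follows from matroid intersection.
- With a fork but no gate, the suspected law holds: a nontrivial facet involves at most $n-1$ knapsacks, and linearly many can occur.
- With a gate, there are facets involving $\Omega(n\log n)$ knapsacks.

Section 2 reviews related work and collects three lemmas. Section 3 proves the upper bounds. In section 4 we construct facets that match these bounds up to constant factors, state the classification (Theorem 4.5), and derive consequences for testing membership in $MK$ and for the number of its facets.

We call the vertices of $MK$ *assignments* and denote unit vectors by $e_{ik}$. The inequalities $x_{ik}\ge0$ and $\sum_kx_{ik}\le1$, and the facets they define, are *trivial*. For an inequality $a^Tx\le\alpha$ we set

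$$M(a):=\{k\in M\mid a_{ik}\neq0\text{ for some }i\in N\}$$

and call $|M(a)|$ its *width*. An assignment $x$ is *tight* if $a^Tx=\alpha$. It is *clean* if $x_{ik}=1$ implies $a_{ik}>0$.

## 2 Joint Inequalities and Related Bounds: a Brief Overview

Gottlieb and Rao [GR90], [GR90a] showed that the nontrivial facets of a single knapsack are inherited by the generalized assignment polytope, and they gave joint facets of that polytope. Further inequalities appear in [FMW93] and [FN01]. We are not aware of any work that determines how wide a facet can be.

The closest results come from two other areas. The first is the "small pot lemma" of Kierstead [K00] and Reed and Sudakov [RS02]. It says that, for $k<n$, a graph on $n$ vertices that is not $k$-choosable has a bad list assignment with fewer than $n$ colours in total. We borrow its use of Hall's theorem in Theorems 3.1.2 and 3.2.3.

The second concerns house allocation. Asinowski, Keszegh and Miltzow [AKM16] proved that the Pareto optimal matchings of $n$ applicants together use at most $n(\ln n+1)$ houses. A recursive example of Henze, Jaume and Keszegh [HJK13] attains this order. The count in Theorem 3.1.1 adapts the argument of [AKM16], and the layered structure in section 4 is modelled on that example.

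The example itself does not yield wide facets. Knapsacks that hold only one item give a bipartite matching polytope, which has no nontrivial joint facets. Moreover, a wide valid inequality may be just a sum of narrow ones. Section 4 overcomes both obstacles.

The first two lemmas are routine; compare [GR90] and section 2 of [FMW93].

**Lemma 2.1** *Let $a^Tx\le\alpha$ define a nontrivial facet of $MK$. Then $a\ge0$, and every item is left unassigned by some clean tight assignment.*

**Proof.** If $a_{ik}<0$, all tight assignments satisfy $x_{ik}=0$. If item $i$ is assigned in all tight assignments, they satisfy $\sum_kx_{ik}=1$. In both cases the facet is trivial. A tight assignment is made clean by removing the items that contribute 0. ■

**Lemma 2.2** *Let $\emptyset\ne M(a)\subseteq J\subseteq M$. Then $a^Tx\le\alpha$ defines a nontrivial facet of $MK(N\times M)$ if and only if it defines a nontrivial facet of $MK(N\times J)$.*

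**Proof.** Validity for the two polytopes is equivalent. Deleting the coordinates outside $N\times J$ maps the first face into the second and lowers its dimension by at most $n|M\setminus J|$. Hence a facet of $MK(N\times M)$ gives a facet of $MK(N\times J)$.

Conversely, start with a nontrivial facet of $MK(N\times J)$. For each item $i$ take a tight assignment $x^i$ that leaves $i$ unassigned. The tight points $x^i+e_{ik}$, $k\notin J$, raise the dimension by $n|M\setminus J|$.

In both directions the resulting facet is nontrivial, because $a\ge0$ and each item is unassigned in some tight assignment. ■

**Lemma 2.3** *Let $D_k$, $k\in K$, be nonempty subsets of a finite set $E$, where $|K|\ge|E|\ge1$. Then there are a nonempty set $K'\subseteq K$ and a bijection $\mu$ from $E':=\bigcup_{k\in K'}D_k$ to $K'$ such that $e\in D_{\mu(e)}$ for all $e\in E'$.*

**Proof.** Choose a minimal nonempty $K'$ with $|\bigcup_{k\in K'}D_k|\le|K'|$. By minimality, and since the sets are nonempty, equality holds and the family $(D_k)_{k\in K'}$ satisfies Hall's condition. ■

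## 3 Upper Bounds on the Width

We first give two bounds that hold for all weights and capacities. We then introduce forks and gates and show that in their absence the facets are narrower.

### 3.1 Arbitrary Weights

**Theorem 3.1.1** *Every nontrivial facet of $MK$ has width at most $n\sum_{t=2}^n\frac1t\le n\ln n$.*

**Proof.** Let $a^Tx\le\alpha$ define the facet. For each item $i$, list the knapsacks $k$ with $a_{ik}>0$ by nonincreasing $a_{ik}$, breaking ties arbitrarily. Append "unassigned" as the last entry. A clean assignment gives every item a position in its list.

For each $j\in N$, choose a clean tight assignment $x^j$ that leaves $j$ unassigned and, subject to this, minimizes the sum of the positions. It exists by Lemma 2.1. We claim:

$(\ast)$ Every knapsack that precedes the position of item $i$ in $x^j$ is nonempty in $x^j$.

Otherwise, move $i$ to the empty knapsack. If $i$ was unassigned, the result violates the inequality. If $i$ was assigned, then $i\ne j$, and the result is a clean tight assignment with a smaller sum of positions that leaves $j$ unassigned. Both are impossible.

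For $k\in M(a)$, set $S_k:=\{j\in N\mid k\text{ is nonempty in }x^j\}$. If $a_{ik}>0$, then $i\in S_k$ by $(\ast)$. Thus $S_k\neq\emptyset$, and

$$|M(a)|=\sum_{k\in M(a)}\sum_{j\in S_k}\frac1{|S_k|}\le\sum_{i\in N}\sum_{j\in N}\sum_{k\in M(a)}\frac{x^j_{ik}}{|S_k|}.\tag{1}$$

Fix $i$. Order $N$ as $j_1=i,j_2,\dots,j_n$ so that the position of $i$ in $x^{j_t}$ is nonincreasing in $t$. Suppose $x^{j_t}$ places $i$ in $k$. Then $t\ge2$, and each of $x^{j_1},\dots,x^{j_t}$ places $i$ in $k$ or at a later position. By $(\ast)$ we have $|S_k|\ge t$. Hence item $i$ contributes at most $\sum_{t=2}^n1/t$ to the right-hand side of (1). ■

The logarithmic factor requires many different coefficients.

**Theorem 3.1.2** *Let $a^Tx\le\alpha$ define a nontrivial facet of $MK$, and let $\nu_i$ be the number of distinct positive values among the coefficients $a_{ik}$, $k\in M$. Then the width is at most $\sum_{i}\nu_i-1$. In particular, a nontrivial facet with 0/1 coefficients has width at most $n-1$.*

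**Proof.** For $k\in M(a)$, set $D_k:=\{(i,a_{ik})\mid a_{ik}>0\}$. The union $E$ of these sets has $\sum_i\nu_i$ elements. Suppose $|M(a)|\ge|E|$, and take $K'$, $E'$ and $\mu$ from Lemma 2.3. Choose $(j,\beta)\in E'$ and a clean tight assignment that leaves $j$ unassigned.

Simultaneously move every item $i$ that lies in some $k\in K'$ to the knapsack $\mu(i,a_{ik})$. Each knapsack of $K'$ now contains at most one item, and the value of $a^Tx$ is unchanged. The knapsack $\mu(j,\beta)$ is empty. Placing $j$ there violates the inequality. ■

**Example 3.1.3** For $n\ge4$, take three items of weight 1, $n-3$ items of weight 2, and $n-2$ knapsacks of capacity 2. The items form a minimal multiple cover. By Theorem 3.2.2 of [FMW93], the inequality $\sum_{i,k}x_{ik}\le n-1$ defines a facet. Its width is $n-2$, so the bound for 0/1 coefficients is within one of the truth. ■

### 3.2 Forks and Gates

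Let $W$ be a finite set of positive weights and let $C\ge\max W$. A *load* is a multiset $A$ of elements of $W$ whose sum is at most $C$. Its *residual capacity* $r(A)$ is $C$ minus this sum. The load *blocks* $w\in W$ if $w>r(A)$. An element $u$ of $A$ *yields* to $w$ if $w\le r(A)+u$.

**Definition.** A *fork* of $(W,C)$ consists of a load $Q$ and weights $p,q\in W$ with

$$\max\{2p,q\}\le r(Q)<p+q.$$

A *gate* of $(W,C)$ consists of distinct weights $w_1,\dots,w_h\in W$, $h\ge1$, and loads $A_1,\dots,A_h$ made up of these weights, such that for every $j$:

$(\star)$ $A_j$ blocks $w_j$, and every element of $A_j$ that yields to $w_j$ belongs to $\{w_1,\dots,w_{j-1}\}$.

There are finitely many loads, so the existence of either pattern is a finite check. Note that $A_j$ is nonempty. It does not contain $w_j$, since a copy of $w_j$ would yield to $w_j$.

The basic example is $W=\{1,2\}$, $C=2$. It has the fork $Q=\emptyset$, $p=1$, $q=2$, and the gate $w_1=2$, $A_1=\{1,1\}$, $w_2=1$, $A_2=\{2\}$.

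**Lemma 3.2.1** *If $(W,C)$ has a gate, it has a fork.*

**Proof.** Remove the elements of $A_1$ in nonincreasing order until the remaining load $Q$ first satisfies $r(Q)\ge w_1$. No element of $A_1$ yields to $w_1$, so at least two were removed. If $p$ is the last one, then $2p\le r(Q)<p+w_1$. Take $q:=w_1$. ■

**Theorem 3.2.2** *Suppose all item weights lie in $W$ and no pair $(W,F_k)$ has a fork. Then every nontrivial facet of $MK$ has width 1.*

**Proof.** We use the following criterion [S03, Theorem 39.1]. An independence system is a matroid if, whenever $I$ and $J$ are independent with $|I\setminus J|=1$ and $|J\setminus I|=2$, some element of $J\setminus I$ can be added to $I$.

Suppose the item sets fitting into knapsack $k$ violate this criterion. Let $Q$ be the multiset of weights in $I\cap J$, let $q$ be the weight in $I\setminus J$, and let $p$ be the smaller weight in $J\setminus I$. Then $(Q,p,q)$ is a fork. Hence every knapsack defines a matroid.

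The assignments are the common independent sets of the direct sum of these matroids and a partition matroid. By Edmonds' theorem [E70], their convex hull is the intersection of the two matroid polytopes. The first is the product of the single knapsack polytopes, and the second is described by the trivial inequalities. ■

**Theorem 3.2.3** *Suppose all item weights lie in $W$ and no pair $(W,F_k)$ has a gate. Then every nontrivial facet of $MK$ has width at most $n-1$.*

**Proof.** Let $a^Tx\le\alpha$ define the facet. For $k\in M(a)$, let $U_k$ be the set of weights of the items $i$ with $a_{ik}>0$. Consider loads for the capacity $F_k$ that are made up of elements of $U_k$. Choose a longest sequence $w_1,\dots,w_h$, $h\ge0$, of distinct elements of $U_k$ for which there are such loads $A_1,\dots,A_h$ satisfying $(\star)$.

Since there is no gate, the set $T_k:=U_k\setminus\{w_1,\dots,w_h\}$ is nonempty. Since the sequence cannot be prolonged, we have:

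$(\ast\ast)$ Every load made up of elements of $U_k$ that blocks some $w\in T_k$ contains an element of $T_k$ that yields to $w$.

Among the items with weight in $T_k$, let $D_k$ be the set of those for which $a_{ik}$ is largest. This largest value is positive.

Suppose $|M(a)|\ge n$. Apply Lemma 2.3 with $E=N$ to obtain $K'$, $E'$ and $\mu$. Among the clean tight assignments that leave some item of $E'$ unassigned, choose $x$ so that the number of items $e\in E'$ placed in $\mu(e)$ is maximum. Let $i\in E'$ be unassigned and set $k:=\mu(i)$.

The weights in knapsack $k$ form a load made up of elements of $U_k$. This load blocks $f_i$, because adding $i$ would violate the inequality. By $(\ast\ast)$, knapsack $k$ contains an item $u$ with $f_u\in T_k$ that can be replaced by $i$. Call the resulting assignment $x'$.

Validity gives $a_{ik}\le a_{uk}$, and $i\in D_k$ gives the reverse inequality. Hence $x'$ is clean and tight, and it leaves $u\in D_k\subseteq E'$ unassigned. Since $\mu(u)\ne k$, it places one more item $e$ in $\mu(e)$ than $x$ does. This is a contradiction. ■

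For two weights, both patterns can be read off from remainders.

**Lemma 3.2.4** *Let $W=\{p,q\}$ with $p<q\le C$. Then $(W,C)$ has*

- *a fork if and only if $\lfloor C/p\rfloor>\lfloor C/q\rfloor+\lfloor(C\bmod q)/p\rfloor$;*
- *a gate if and only if $C\bmod p<q-p$ and $C\bmod q<p$.*

**Proof.** In any fork the first weight is smaller than the second, so the two weights must be $p$ and $q$. Set $\varphi(j):=\lfloor(C-jq)/p\rfloor$, and let $Q$ contain $j$ copies of $q$ and $l$ copies of $p$. The condition $q\le r(Q)<p+q$ means that $j<\lfloor C/q\rfloor$ and $l=\varphi(j+1)$. The condition $2p\le r(Q)$ then means $\varphi(j)-\varphi(j+1)\ge2$. This difference is always at least 1, so summing over $j$ gives the first statement.

In a gate, $A_1$ is nonempty and all its elements are lighter than $w_1$. Hence $h=2$, $w_1=q$ and $w_2=p$. The load $A_1$ must consist of copies of $p$ with $r(A_1)+p<q$. The load $A_2$ must consist of copies of $q$ with $r(A_2)<p$. Such loads exist exactly under the stated conditions, and they satisfy $(\star)$. ■

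## 4 Construction of Wide Facets

In this section all knapsacks have the same capacity $C$. We first show that a fork allows us to place the optimal solutions of many subproblems on one face. We then apply this to two particular instances.

For a set $R$ of items and a set $K$ of knapsacks, an *optimal packing of $R$ into $K$* is an assignment of maximum profit that uses only items of $R$ and knapsacks of $K$. It need not use all of $R$.

**Lemma 4.1** *Suppose $(W,C)$ has a fork. Then there is a constant $\gamma=\gamma(W,C)$ with the following property.*

*Consider an instance with item set $V$, weights in $W$, knapsack set $K$ and profits $c$. Let $V$ be partitioned into $t$ blocks, and let $R_1,\dots,R_s$ be unions of blocks, where $1\le st\le|V|$. One can add items with weights in $W$ and knapsacks of capacity $C$, among them distinct knapsacks $k_v$ for $v\in V$, so that there are at most $\gamma|V|$ items in total and the new polytope has a face $\Phi$ satisfying:*

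*(a) For each $\sigma\in\{1,\dots,s\}$ there is an assignment $z^\sigma$ that uses no knapsack of $K$ and no item of $R_\sigma$, and places every $v\in V\setminus R_\sigma$ in $k_v$. Moreover, $z^\sigma+y\in\Phi$ for every optimal packing $y$ of $R_\sigma$ into $K$.*

*(b) Let $v\in V$ and $k\in K$ with $c_{vk}>0$. If one assignment in $\Phi$ places $v$ in $k$ and another leaves $v$ unassigned, then $\Phi$ lies in a nontrivial facet $a^Tx\le\alpha$ with $a_{vk}>0$.*

**Proof.** Let $(Q,p,q)$ be a fork. We use it to propagate implications, as in the satisfiability reduction of Ebenlendr, Krčál and Sgall [EKS14].

*The digraph.* Take a node for each index $\sigma$, each block and each $v\in V$. Draw an arc from $\sigma$ to each block contained in $R_\sigma$, and from each block to each of its items.

Now replace every node with $\delta$ incident arcs by a directed path on $\delta+2$ nodes. Attach the $\delta$ arcs to distinct inner nodes, entering arcs before leaving arcs. Denote the first node of the path of $\sigma$ again by $\sigma$, and the last node of the path of $v$ again by $v$.

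The resulting digraph has $O(|V|)$ nodes and arcs, and all indegrees and outdegrees are at most 2. Each $\sigma$ is a source and each $v$ is a sink. The node $v$ is reachable from $\sigma$ if and only if $v\in R_\sigma$.

*The new knapsacks and items.* For each node $u$, add two knapsacks $u^0$ and $u^1$. For $v\in V$, set $k_v:=v^1$ and call it the *store* of $v$. We add the following items, each with a set of *admissible* knapsacks:

- for each node $u$, a *switch* of weight $q$, admissible for $u^0$ and $u^1$;
- for each arc $(u,w)$, an item of weight $p$, admissible for $u^1$ and $w^0$;
- one *token* of weight $p$, admissible for all $\sigma^0$, $\sigma=1,\dots,s$;
- for each new knapsack, *fillers* admissible only for that knapsack.

The fillers of a knapsack that is not a store have the weights in $Q$. With its fillers in place, it can take a switch or two items of weight $p$, but not a switch together with an item of weight $p$.

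For the store $k_v$, add fillers of weight $\min\{q,f_v\}$ as long as the residual capacity is at least $q+f_v$. With its fillers in place, it can take the switch or $v$, but not both.

Each knapsack has at most $C/\min W$ fillers, so the number $n'$ of new items is $O(|V|)$.

*The assignments $z^\sigma$.* Place all fillers, and put the token in $\sigma^0$. Put the switch of $u$ in $u^1$ if $u$ is reachable from $\sigma$ (this includes $u=\sigma$), and in $u^0$ otherwise. Put the item of an arc $(u,w)$ in $w^0$ if $u$ is reachable, and in $u^1$ otherwise. Put each $v\in V\setminus R_\sigma$ in its store.

Besides its fillers, each new knapsack now holds only a switch, or only at most two items of weight $p$, or only the item whose store it is. Thus $z^\sigma$ is an assignment.

*The profits.* Choose $B>0$ larger than all entries of $c$. Let $\beta_\sigma$ be $B\,|V\setminus R_\sigma|$ plus the profit of an optimal packing of $R_\sigma$ into $K$. Extend $c$ as follows:

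- an item $v\in V$ earns $B$ in its store;
- the token earns $B'-\beta_\sigma$ in $\sigma^0$;
- every other new item earns $B'$ in its admissible knapsacks;
- all remaining pairs have profit $-1$.

Take $B'$ so large that every optimal assignment places all new items admissibly. This is possible because $z^\sigma$ does so. Let $\Phi$ be the optimal face.

Consider an optimal assignment, with the token in $\sigma^0$, say. The switch of $\sigma$ is then in $\sigma^1$. If the switch of $u$ is in $u^1$ and $(u,w)$ is an arc, the item of this arc must be in $w^0$, so the switch of $w$ is in $w^1$. Consequently no item of $R_\sigma$ is in its store, and the items of $V$ earn at most $\beta_\sigma$ in total.

The optimum is therefore at most $n'B'$. Every assignment $z^\sigma+y$ in (a) earns exactly $n'B'$. This proves (a).

For (b), let $x\in\Phi$ place $v$ in $k$. The assignment $x-e_{vk}$ has smaller profit, so it is not in $\Phi$. Hence some facet $a^Tx\le\alpha$ contains $\Phi$ but not this point, and $a_{vk}>0$. The only trivial inequality with a positive coefficient there is $\sum_lx_{vl}\le1$. It is not tight on all of $\Phi$, since some assignment in $\Phi$ leaves $v$ unassigned. ■

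**Theorem 4.2** *If $(W,C)$ has a fork, there are instances with at most $n$ items, weights in $W$ and all capacities equal to $C$ that have a nontrivial facet of width $\Omega(n)$.*

**Proof.** Let $p$ be the first weight of a fork, and set $b:=\lfloor C/p\rfloor\ge2$. Take a set $V$ of $d>b$ items of weight $p$ and a single knapsack $k^*$, with all profits equal to 1. Apply Lemma 4.1 with one block, $R_1=V$ and $R_2=\emptyset$.

Any $b$ items form an optimal packing of $R_1$. By (a) and (b), $\Phi$ lies in a nontrivial facet $a^Tx\le\alpha$ with $a_{vk^*}>0$ for some $v$. Any two items can be exchanged between two optimal packings of $R_1$ that otherwise agree. Hence all coefficients $a_{vk^*}$ are equal, and therefore positive.

The tight assignment $z^2$ leaves $k^*$ empty and places every $v$ in its store. Moving $v$ to $k^*$ shows that $a_{vk_v}\ge a_{vk^*}>0$. The width thus exceeds $d$, and there are at most $\gamma d$ items. Take $d:=\lfloor n/\gamma\rfloor$. ■

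The purpose of a gate is to supply a knapsack that can turn away each of its candidates, provided the right competitors are present.

**Lemma 4.3** *Suppose $(W,C)$ has a gate. Then there is an integer $g\ge2$ and, for every $\rho\in\mathbb Z_g$, a weight $\omega(\rho)\in W$, a positive integer $\pi(\rho)$ and a set $A(\rho)\subseteq\mathbb Z_g\setminus\{\rho\}$ such that the following holds. Among the subsets of $A(\rho)\cup\{\rho\}$ of $\omega$-weight at most $C$, the set $A(\rho)$ is the unique one of maximum $\pi$-profit.*

**Proof.** Take a multiset made up of $w_1,\dots,w_h$ that contains every $w_j$ and has every $A_j$ as a submultiset. Write it as $\omega(0),\dots,\omega(g-1)$. If $\omega(\rho)=w_j$, set $\pi(\rho):=2h-j$, and let $A(\rho)$ be an index set whose weights form $A_j$. Then $\rho\notin A(\rho)$, because $w_j$ does not occur in $A_j$.

A feasible subset containing $\rho$ must omit part of $A(\rho)$. If it omits exactly one element, that element yields to $w_j$, and by $(\star)$ its profit exceeds $\pi(\rho)$. If it omits two or more, their total profit is at least $2h>\pi(\rho)$. Proper subsets of $A(\rho)$ clearly have smaller profit than $A(\rho)$. ■

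**Theorem 4.4** *If $(W,C)$ has a gate, there are instances with at most $n$ items, weights in $W$ and all capacities equal to $C$ that have a nontrivial facet of width $\Omega(n\log n)$.*

**Proof.** Take $g,\omega,\pi,A$ from Lemma 4.3, and set $b:=\lfloor C/\omega(0)\rfloor\ge1$. Let $L\ge1$ and $d$ be integers with

$$d\ge\max\{b,\ (L+1)g^{L-1}\}.\tag{2}$$

*The instance.* The *role* of a point $v\in\mathbb Z_g^L$ is $\rho(v):=v_1+\dots+v_L\in\mathbb Z_g$. A *line of direction $\ell$* is a set of $g$ points that differ only in coordinate $\ell$. Each line contains exactly one point of each role.

Let $o$ be an additional symbol, and set

$$V:=(\mathbb Z_g^L\cup\{o\})\times\{1,\dots,d\}.$$

We call $(v,i)$ the $i$-th *copy* of $v$. The copies of a point $v$ have weight $\omega(\rho(v))$, and those of $o$ have weight $\omega(0)$. The copies of each point, and those of $o$, form a block.

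For each $\ell\le L$, each line of direction $\ell$ and each $i\le d$, there is one knapsack of *level* $\ell$. We denote it by $k_\ell(v,i)$, where $v$ is any point of the line. There is one more knapsack $k^*$, of level $L+1$.

Set $\Lambda:=|V|\max\pi+1$. Item $(v,i)$ earns $\Lambda^{L+1-\ell}\pi(\rho(v))$ in $k_\ell(v,i)$. The copies of $o$ and of the points of role 0 earn 1 in $k^*$. All other profits are $-1$.

An optimal packing uses no pair of profit $-1$. The profit it collects on level $\ell$ is $\Lambda^{L+1-\ell}$ times a nonnegative integer smaller than $\Lambda$. Optimal packings therefore maximize the profits of the levels lexicographically. Each item has positive profit in at most one knapsack per level. So, as long as the choices are unique, an optimal packing is found level by level, each knapsack taking its best subset of the items that remain.

*The subproblems.* Let $A_\ell(v)$ be the set of points on the line of direction $\ell$ through $v$ whose roles lie in $A(\rho(v))$. Define

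$$R_0(v):=\{v\},\qquad R_\ell(v):=\bigcup_{u\in A_\ell(v)\cup\{v\}}R_{\ell-1}(u)\quad(1\le\ell\le L).$$

All points of $R_\ell(v)$ agree with $v$ in the coordinates greater than $\ell$.

*Claim.* If the available items are the copies of the points of $R_\ell(v)$, then the choices on levels $1,\dots,\ell$ are unique, and exactly the copies of $v$ remain after level $\ell$.

This is clear for $\ell=0$. For $\ell\ge1$, the points $u\in A_\ell(v)\cup\{v\}$ have distinct $\ell$-th coordinates. A line of direction smaller than $\ell$ therefore meets at most one of the sets $R_{\ell-1}(u)$, and the first $\ell-1$ levels treat these sets independently. By induction, exactly the copies of the points of $A_\ell(v)\cup\{v\}$ remain after level $\ell-1$. By Lemma 4.3, each knapsack $k_\ell(v,i)$ takes the $i$-th copies of $A_\ell(v)$ and rejects $(v,i)$. This proves the claim.

For every point $v$ of role 0, we use the following $L+1$ unions of blocks.

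1. The copies of $R_{\ell-1}(v)$, for $\ell=1,\dots,L$. By the claim, the optimal packing places each $(v,i)$ in $k_\ell(v,i)$ and leaves $k^*$ empty.
2. The copies of $R_L(v)\cup\{o\}$. By the claim, the $2d$ copies of $v$ and $o$ remain after level $L$. Placing any $b$ of them in $k^*$ completes an optimal packing, and the others stay unassigned.

There are $s=(L+1)g^{L-1}$ such sets and $t=g^L+1$ blocks. By (2) we have $st\le dt=|V|$. By Lemma 3.2.1 there is a fork, so Lemma 4.1 applies.

*The facet.* In a subproblem of the second kind, item $(o,1)$ is in $k^*$ in some optimal packing and unassigned in another. Hence $\Phi$ lies in a nontrivial facet $a^Tx\le\alpha$ with $a_{(o,1),k^*}>0$.

Let $v$ have role 0 and let $i\le d$. Since $b\le d$, the subproblem of the second kind for $v$ has two optimal packings that differ only by exchanging $(o,1)$ and $(v,i)$ in $k^*$. Adding the same assignment $z^\sigma$ to both gives two tight assignments. Thus

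$$a_{(v,i),k^*}=a_{(o,1),k^*}>0.$$

Next let $\ell\le L$. The subproblem of the first kind for $v$ and $\ell$ gives a tight assignment in which $(v,i)$ is in $k_\ell(v,i)$ and $k^*$ is empty. Moving $(v,i)$ to $k^*$ shows that

$$a_{(v,i),k_\ell(v,i)}\ge a_{(v,i),k^*}>0.$$

Every line contains a point of role 0. Therefore all $dLg^{L-1}$ knapsacks of levels $1,\dots,L$ belong to $M(a)$.

The enlarged instance has at most $2\gamma dg^L$ items. Given $n$, choose

$$L:=\Big\lfloor\tfrac13\log_gn\Big\rfloor,\qquad d:=\Big\lfloor\frac{n}{2\gamma g^L}\Big\rfloor.$$

For large $n$, condition (2) holds, there are at most $n$ items, and the width is at least $nL/(4\gamma g)=\Omega(n\log n)$. ■

Combining Theorems 3.1.1, 3.2.2, 3.2.3, 4.2 and 4.4 gives the classification. By Lemma 3.2.1, its three cases are mutually exclusive.

**Theorem 4.5** *Let $W$ be a nonempty finite set of positive weights, and let $\mathcal C$ be a nonempty set of capacities, each at least $\max W$. Let $\kappa(n)$ be the largest width of a nontrivial facet over all instances with at most $n$ items, weights in $W$, and any number of knapsacks with capacities in $\mathcal C$. Set $\kappa(n):=0$ if there is no such facet.*

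*(i) If no pair $(W,C)$, $C\in\mathcal C$, has a fork, then $\kappa(n)\le1$.*

*(ii) If some pair has a fork and none has a gate, then $\kappa(n)=\Theta(n)$ and $\kappa(n)\le n-1$.*

*(iii) If some pair has a gate, then $\kappa(n)=\Theta(n\log n)$ and $\kappa(n)\le n\ln n$.*

*The lower bounds are attained with identical knapsacks. Their constants depend on $W$ and $\mathcal C$.* ■

**Example 4.6** Let $W=\{1,2\}$ and let $C\ge2$ be an integer. By Lemma 3.2.4 there is always a fork, and there is a gate exactly when $C$ is even. So if all capacities are odd, every nontrivial facet involves fewer knapsacks than there are items. A single even capacity value allows width $\Theta(n\log n)$.

For $W=\{2,3\}$, the capacities 5, 7 and 6 give cases (i), (ii) and (iii), respectively.

It does not suffice to examine pairs of weights. For $C=11$, no two of the weights 1, 3, 4 have a gate. All three together have the gate $(w_1,w_2,w_3)=(4,3,1)$, where $A_1$ and $A_2$ consist of eleven ones and $A_3=\{3,4,4\}$. ■

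**Corollary 4.7** *Let $n\ge2$.*

*(a) A point satisfying the trivial inequalities lies in $MK(N\times M)$ if and only if its restriction to every set $J$ of at most $n\ln n$ knapsacks lies in $MK(N\times J)$. The bound cannot be replaced by $o(n\log n)$, even for weights 1 and 2 and capacity 2.*

*(b) Fix $n$ items and a capacity. The number of facets of the polytope with $m\ge2$ identical knapsacks is a polynomial in $m$ of degree at most $n\ln n$. For suitable sets of at most $n$ items of weights 1 and 2, and capacity 2, the degree is $\Omega(n\log n)$, although there are at most $(m+1)^n$ vertices.*

**Proof.** The equivalence in (a) follows from Theorem 3.1.1. For sharpness, take a facet from Theorem 4.4 and a point slightly beyond its relative interior. This point satisfies the trivial inequalities and all other facet-defining inequalities. By Lemma 2.2, it passes the test for every $J$ that is smaller than the width of the facet.

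For (b), let $\phi_j$ be the number of nontrivial facets of width $j$ of the polytope with $j$ knapsacks. For $m\ge2$, all $n(m+1)$ trivial inequalities define facets [FMW93, Lemma 2.1]. By Lemma 2.2, the total number of facets is

$$n(m+1)+\sum_j\phi_j\binom mj.$$

Now apply Theorems 3.1.1 and 4.4. ■

**Remark 4.8** The proofs in section 3 never compare the weights of an item in two different knapsacks. Hence Theorem 4.5 also holds for the generalized assignment polytope with weights $f_{ik}\in W$.

Theorems 3.1.1 and 3.1.2 use even less. They only require that each knapsack accept every single item, and every subset of a set it accepts. They therefore apply to the polytope of partial $m$-colourings of a graph on $n$ vertices.

The order $n\log n$ is attained there as well. Carry out the proof of Theorem 4.4 with $W=\{1,2\}$, $C=2$, $g=3$ and $\omega(0)=2$. No fillers are needed, and in each knapsack at most two items of weight 1 have a profit other than $-1$. So the optimal assignments do not change if the knapsacks are replaced by colours in the graph in which the items of weight 2 are adjacent to all other items. The rest of the proof applies unchanged. ■

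## 5 Conclusions

A nontrivial facet of the multiple knapsack polytope on $n$ items involves at most $n\ln n$ knapsacks, and this is best possible up to a constant factor. For a fixed finite set of weights, forks and gates determine which of three growth rates occurs.

In the presence of a gate, no family of inequalities with $O(n)$ knapsacks each can complete the trivial inequalities to a description for all instances. This applies to the classes exhibited in [FMW93] and to their iterated extensions. By Theorem 3.1.2, the widest facets have on average $\Omega(\log n)$ distinct positive coefficients per item.

Our construction proves that these facets exist, but it does not compute their coefficients, and its constants are small. We leave open the best constant in front of $n\ln n$, and the least $n$ for which a nontrivial facet involves more than $n$ knapsacks.
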